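# The Smallest Exact Penalized Relaxation: Parabolic Constraints, Tensor Rank, and Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty term makes the parabolic relaxation of a quadratically-constrained quadratic program (QCQP) exact near a regular feasible point. We determine how small a relaxation with this local property can be. Size is the number of three-dimensional second-order cones; linear constraints, auxiliary variables, real coefficients, and the choice of penalty are free.

For the graph of quadratic forms without a common null vector, the minimum size equals the least number of squares of linear forms that span them, and a parabolic relaxation attains it. In particular, the minimum for the constraint $Z=AX$ on $n\times n$ matrices is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. For any smooth semialgebraic manifold, a locally exact second-order cone relaxation can be replaced, at a dense set of nearby points, by the parabolic relaxation of a regular QCQP with at most 15 times the size. For polynomial maps of degree $D$, the minimum size agrees with multiplicative complexity up to a factor $O(D^2)$ and an additive term equal to the number of variables.

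As a consequence, $\mathrm{VP}\neq\mathrm{VNP}$ over the reals if and only if the locally convex function $\|X\|_{\mathrm F}^2+\operatorname{per}X$ has no polynomial-size second-order cone representation near the origin. For semidefinite relaxations, we obtain lower bounds in terms of tensor rank and border complexity.

## 1 Introduction

We study convex relaxations of non-convex problems that return exactly feasible points once a penalty is added to the objective. Madani, Ashraphijuo, Kheirandishfard, and Atamtürk [1, 2] proved that their *parabolic relaxation* of a QCQP has this property near points satisfying the linear independence constraint qualification (LICQ). The same guarantee was known for semidefinite programming (SDP) [3], and the purpose of the parabolic relaxation is to obtain it more cheaply. This raises the question of how cheaply it can be obtained.

One line of work constructs economical substitutes for SDP. Examples are the linear and second-order cone programming (SOCP) approximations of [4], and the reformulations of Wang and Jiang [5], which diagonalize the forms of a QCQP in a larger space. These constructions give upper bounds and do not exclude smaller formulations of another kind.

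A second line proves lower bounds for arbitrary lifted formulations by factoring slack functions [6, 7]. Scheiderer [8, 9] and Fawzi [10] derived obstructions from the local behavior of semialgebraic factorizations, and Lemma 4 below uses their idea. Fawzi and Safey El Din [11] bounded the size of SDP lifts through the algebraic degree of the optimality conditions.

The line closest to ours relates convex programs to circuits. Tarasov and Vyalyi [12] simulated arithmetic circuits by SDP. Hrubeš [13] showed that a small circuit for $f$ yields a small monotone circuit for a fixed positive polynomial plus $\varepsilon f$. For polytopes, virtual extended formulations [14] were recently shown to capture polynomial-time optimization [15]. To our knowledge, the size of exact conic formulations has not previously been identified with tensor rank or with arithmetic circuit complexity.

Our first result is an exact formula for the smallest locally exact SOCP relaxation of a quadratic map. Our second result is a converse to the exactness theorem of [2]: up to a constant factor in size, and at a dense set of points, every locally exact SOCP relaxation is matched by the parabolic relaxation of a regular QCQP. The difficulty is that the given relaxation may have non-unique solutions and may violate strict complementarity. We show that, for second-order cones, the resulting degenerate directions can be removed exactly. We then characterize the size of relaxations of polynomial constraints, and of ordinary representations of a class of convex functions, by circuit complexity. The case studies treat dense QCQPs, the bilinear constraints of system identification, and the permanent.

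### 1.1 Notations

The set of real symmetric $n\times n$ matrices is $\mathbb S_n$, with trace inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The entrywise product of vectors is $v\circ w$, and $v^{\circ2}=v\circ v$. The graph of a map $f$ is $\Gamma(f)$. A map or submanifold is *Nash* if it is analytic and semialgebraic; for semialgebraic objects, this is equivalent to being $C^\infty$.

## 2 Theoretical Results

We begin with the notions of *size*, *exact relaxation*, *square rank*, and *quadratic scheme*. The theorems follow, and all of them are proved in Section 2.4.

### 2.1 Preliminaries

Let $\mathcal M\subseteq\mathbb R^n$ be a Nash manifold of dimension $k\geq1$. The main example is the feasible set of an equality-constrained QCQP near an LICQ point. Inequalities can be included through squared slack variables, and a quadratic objective becomes linear after one more variable is introduced.

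**Definition 1 (Size).** A *conic set* has the form
$$\mathcal C=\{\xi\mid \exists u:\ Z_j(\xi,u)\succeq0,\ j=1,\dots,J\},$$
where each *block* $Z_j$ is an affine map into $\mathbb S_{d_j}$. It is an *SOCP set* if all $d_j\le2$. Its *size* is then the number of blocks of order two. It is *parabolic* if each nonlinear constraint reads $g\geq v^2$ with $g$ and $v$ affine.

For $v\in\mathbb R^m$, each of the constraints $\|v\|^2\le g$ and $\|v\|\le g$ can be written with $m$ blocks of order two. Hence a lower bound on size also bounds the total dimension of the cones in any SOCP formulation.

A *penalty* at $\check y\in\mathcal M$ is a Nash function $h$, defined near $\check y$ on $\mathcal M$, that has a local minimum at $\check y$ with positive definite Hessian. By the implicit function theorem, for all small $c\in\mathbb R^n$ the function $h+\langle c,\cdot\rangle$ has exactly one critical point $y(c)$ in a fixed neighborhood of $\check y$. This point is a nondegenerate local minimizer. The map $c\mapsto y(c)$ is a Nash submersion onto a neighborhood of $\check y$ in $\mathcal M$. Put $t(c)=h(y(c))$.

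**Definition 2 (Exact Relaxation).** A conic set $\mathcal C\subseteq\mathbb R^n\times\mathbb R$ is an *exact relaxation of $\mathcal M$ at $\check y$* if, for some penalty $h$ and all small $c$, the point $(y(c),t(c))$ is an optimal solution of
$$\text{minimize}\quad t+\langle c,y\rangle\qquad\text{subject to}\quad(y,t)\in\mathcal C.\tag{1}$$
We denote by $\sigma(\mathcal M)$ the least size of an exact SOCP relaxation, over all points $\check y$ and all penalties.

Here $t$ stands for the penalty, and $c$ is the objective divided by the penalty weight $\eta$. The relaxation of [2] is exact in this sense, with $h(y)=\|y-\check y\|^2$. The definition asks for exactness near only one point and does not require uniqueness, which makes our lower bounds stronger.

**Definition 3 (Square Rank).** The *square rank* $\mathsf R(A_1,\dots,A_p)$ of matrices in $\mathbb S_n$ is the least $R$ such that all of them lie in the span of some $w_1w_1^\top,\dots,w_Rw_R^\top$. It is also known as the simultaneous Waring rank.

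**Definition 4 (Quadratic Scheme).** A map $\psi$ has a *scheme of length $R$ at $a$* if there are constant matrices such that, for $x$ near $0$,
$$v=E_1x+G_1v^{\circ2},\qquad \psi(a+x)=\psi(a)+E_2x+G_2v^{\circ2}.\tag{2}$$
Here $v=v(x)\in\mathbb R^R$ is the unique small solution of the first equation, and it is a Nash map. If $\psi$ is a local parametrization of $\mathcal M$ with $\psi(a)=\check y$, we call (2) a *regular reformulation of $\mathcal M$ at $\check y$*.

A regular reformulation describes $\mathcal M$ locally by quadratic equations that use $R$ squares and satisfy LICQ.

The *multiplicative complexity* $L(f)$ of a polynomial map is the least number of multiplications in a division-free straight-line program for $f$, when real affine combinations are free. Let $\mathsf M(n)$ be the real tensor rank of $n\times n$ matrix multiplication. We use the following classical facts [16].

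- We have $n^2\le\mathsf M(n)=n^{\omega+o(1)}$, where $2\le\omega<2.38$.
- The tensor rank of a bilinear map $f$ is at most $2L(f)$.
- Every polynomial satisfies $L(\nabla f)\le3L(f)$ (Baur and Strassen).
- Over $\mathbb R$, $\mathrm{VP}=\mathrm{VNP}$ if and only if $L(\operatorname{per}_n)$ is polynomially bounded (Valiant).

We also use standard semialgebraic geometry [17]. Semialgebraic families of nonempty sets admit semialgebraic selections. Semialgebraic maps on open sets are Nash on open dense subsets. A semialgebraic set with empty interior is nowhere dense. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

### 2.2 Statement of Theorems

The first theorem determines the smallest relaxation of a quadratic map.

**Theorem 1.** *Let $A_1,\dots,A_p\in\mathbb S_n$ have no common nonzero null vector, and let $q(x)=(x^\top A_ix)_{i=1}^p$. Then*
$$\sigma(\Gamma(q))=\mathsf R(A_1,\dots,A_p).$$
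*If $A_i=\sum_{j=1}^R\gamma_{ij}w_jw_j^\top$, then for every $\check x$ the parabolic relaxation*
$$g_j\ge(w_j^\top x)^2,\qquad z_i=\sum_j\gamma_{ij}g_j,\qquad t=\sum_j\big[g_j-2(w_j^\top\check x)(w_j^\top x)+(w_j^\top\check x)^2\big]\tag{3}$$
*is exact at $(\check x,q(\check x))$. Together with linear equations $z_i+2b_i^\top x+e_i=0$, it is an exact relaxation of the corresponding QCQP whenever $\check x$ is a feasible LICQ point.*

The second theorem shows that parabolic relaxations of regular QCQPs are optimal, up to a constant factor, for every smooth feasible set.

**Theorem 2.** *Let $\mathcal M\subseteq\mathbb R^n$ be a Nash manifold of dimension $k$.*

*(a) Suppose $\mathcal M$ has a regular reformulation of length $R$ at $\check y$. Then it has an exact parabolic relaxation of size $R+k$ at $\check y$. It also has an SOCP relaxation of size at most $4R+n$ that is exact for the penalty $\|y-\check y\|^2$.*

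*(b) Suppose $\mathcal M$ has an exact SOCP relaxation of size $N$ at $\check y$. Then $N\ge k$, and $\mathcal M$ has a regular reformulation of length at most $14N$ at a dense set of points near $\check y$. At these points, it has an exact parabolic relaxation of size at most $15N$.*

For polynomial constraints, this identifies size with circuit complexity.

**Theorem 3.** *Every polynomial map $f:\mathbb R^n\to\mathbb R^p$ of degree at most $D$, where $D\geq2$, satisfies*
$$\frac{2L(f)}{7D^2}\le\sigma(\Gamma(f))\le2L(f)+n.$$

The same relation holds for ordinary SOCP representations of convex functions.

**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R$ be a homogeneous polynomial of degree $D\ge3$. Let $\chi(f)$ be the least size, over all $r>0$, of an SOCP representation of*
$$\{(x,t)\mid \|x\|_\infty\le r,\ \ t\ge\|x\|^2+f(x)\}.\tag{4}$$
*Then*
$$\frac{2L(f)}{7D^2}\le\chi(f)\le8L(f)+n.$$

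### 2.3 Semidefinite Relaxations

Larger blocks are subject to similar bounds. For quadratic maps, a block of order $d$ can be replaced by $d^{\omega+o(1)}$ parabolic constraints. For higher degrees, our bound concerns only limits of circuits, that is, border complexity.

**Theorem 5.** *Let $\mathcal C$ be a conic set with blocks of orders $d_1,\dots,d_J$.*

*(a) If $\mathcal C$ is an exact relaxation of $\Gamma(q)$ at some point, with $q$ as in Theorem 1, then*
$$\sigma(\Gamma(q))\le2\sum_{j:\,d_j\ge2}\mathsf M(d_j).$$

*(b) If $\mathcal C$ is an exact relaxation of $\Gamma(f)$ at some point, with $f$ as in Theorem 3, then $f$ is a coefficientwise limit of polynomial maps of degree at most $D$ and multiplicative complexity at most $\frac12D^2\sum_jd_j^3$. If $\mathcal C$ is the set (4), the same conclusion holds for $\|x\|^2+f(x)$.*

### 2.4 Proofs

We first record how schemes arise from systems of equations, which may be overdetermined.

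**Lemma 1.** *(a) Let $\zeta(x)$ be continuous near $a$ and satisfy $\Phi(x,\zeta(x))=0$. Suppose each component of $\Phi$ is an affine function plus a linear combination of $R$ fixed squares of linear forms. If $\partial_\zeta\Phi(a,\zeta(a))$ is injective, then every affine function of $(x,\zeta(x))$ has a scheme of length $R$ at $a$.*

*(b) Suppose $c\mapsto(x(c),f(x(c)))$ has a scheme of length $R$ at $c_1$, and $x(c)$ is a submersion there. Then $f$ has a scheme of length $R$ at $x(c_1)$.*

*Proof.* (a) Translate $(a,\zeta(a))$ to the origin, which changes the squares only by affine terms. The system becomes
$$J_xx+J_\zeta\zeta+Gv^{\circ2}=0,$$
where $v\in\mathbb R^R$ is linear in $(x,\zeta)$. A left inverse of $J_\zeta$ expresses $\zeta$, and hence $v$, linearly in $x$ and $v^{\circ2}$. By continuity, $v$ is the small solution in (2).

(b) Restrict $c$ to an affine subspace through $c_1$ on which $x(c)$ is a local diffeomorphism. Regard the equations of the scheme as a system for $(c,v,z)$ with parameter $x$, where $z=f(x)$. Its Jacobian is block triangular with invertible diagonal blocks, so (a) applies. ∎

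The next lemma compares schemes with circuits. It uses the classical computation of power series by homogeneous components [16].

**Lemma 2.** *A polynomial map $f$ has a scheme of length $2L(f)$ at every point. Conversely, if $\psi$ has a scheme of length $R$ at $a$, then all homogeneous Taylor components of $\psi$ at $a$ up to degree $D$ can be computed with at most $RD^2/4$ multiplications.*

*Proof.* Introduce one unknown for each multiplication of the program, and write $\alpha\beta=\frac14(\alpha+\beta)^2-\frac14(\alpha-\beta)^2$. The Jacobian is unit triangular, so Lemma 1(a) gives the first claim.

For the converse, the homogeneous components of $v$ satisfy
$$v_{[1]}=E_1x,\qquad v_{[i]}=G_1\sum_{j=1}^{i-1}v_{[j]}\circ v_{[i-j]}\quad(i\ge2).$$
Those of $\psi$ are linear in $x$ and the same products. There are $\lfloor D^2/4\rfloor$ pairs $1\le j\le l$ with $j+l\le D$, and each costs $R$ multiplications. ∎

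We now put an arbitrary relaxation into a form with dual solutions. Let $\operatorname{val}(c)$ denote the optimal value of (1).

**Lemma 3.** *Without increasing the order of any block, a nonempty conic set $\mathcal C\subseteq\mathbb R^n\times\mathbb R$ can be described by*
$$y=y_0+H\theta,\qquad t=t_0+\langle e,\theta\rangle,\qquad Z(\theta)=Z_0+\mathcal Z\theta\succeq0,$$
*where $Z(\theta)$ is block diagonal and positive definite for some $\theta$. If $\operatorname{val}(c)$ is finite, there is a block diagonal $S\succeq0$ with*
$$\mathcal Z^*S=e+H^\top c,\qquad t+\langle c,y\rangle-\operatorname{val}(c)=\langle S,Z(\theta)\rangle\quad\text{for all }\theta.\tag{5}$$

*Proof.* Let $\theta$ parametrize the affine hull of the feasible triples $(y,t,u)$. The kernel of a block at a relative interior point lies in its kernel at every feasible point, and therefore at every point of the affine hull. Compress each block to the orthogonal complement of this kernel. Slater's condition now holds, and (5) is conic strong duality with dual attainment. ∎

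The following lemma reads the curvature of $\mathcal M$ from the blocks of a relaxation.

**Lemma 4.** *Let $\mathcal C$ be an exact relaxation of $\mathcal M$ at $\check y$, in the form of Lemma 3. Let $\psi$ be a Nash parametrization of $\mathcal M$ near $\check y$. There are a point $x_1$, integers $0\le r_j\le d_j$, and linear maps $T_j:\mathbb R^k\to\mathbb R^{(d_j-r_j)\times r_j}$ such that the span of the entries of all $T_j(\xi)T_j(\xi)^\top$ contains:*

*(i) a positive definite quadratic form in $\xi$;*

*(ii) the form $\langle a,\psi''(x_1)[\xi,\xi]\rangle$, for every vector $a$ normal to $\mathcal M$ at $\psi(x_1)$.*

*Proof.* Since $y(c)$ is a submersion, $\mathcal C$ contains $(\psi(x),h(\psi(x)))$ whenever $\psi(x)$ is close to $\check y$. Choose a semialgebraic feasible preimage $\theta(x)$. Choose $x_1$, with $\psi(x_1)=y(c_1)$ for a small $c_1$, near which each $Z_j(\theta(x))$ is Nash and has constant rank $r_j$.

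Locally, $Z_j(\theta(x))=F_j(x)F_j(x)^\top$ with $F_j$ smooth and of size $d_j\times r_j$. Indeed, one can take $F_j=(Z_j)_{:,I}(Z_j)_{I,I}^{-1/2}$ for a nonsingular principal submatrix of order $r_j$. Let the columns of $K_j$ be an orthonormal basis of $\ker Z_j(\theta(x_1))$, and set
$$T_j(\xi)=K_j^\top F_j'(x_1)[\xi].$$

Take any small $c$ with $y(c)=\psi(x_1)$. By (5),
$$h(\psi(x))+\langle c,\psi(x)\rangle-\operatorname{val}(c)=\sum_j\|S_j^{1/2}F_j(x)\|_{\mathrm F}^2.$$
The left side vanishes at $x_1$. Hence $S_j^{1/2}F_j(x_1)=0$, and the range of $S_j$ lies in that of $K_j$. Comparing second-order terms gives
$$\tfrac12\big(h\circ\psi+\langle c,\psi\rangle\big)''(x_1)[\xi,\xi]=\sum_j\big\langle K_j^\top S_jK_j,\ T_j(\xi)T_j(\xi)^\top\big\rangle.\tag{6}$$
The left side is positive definite, which proves (i).

If $a$ is normal and $s$ is small, then $\psi(x_1)$ remains critical for the objective $c_1+sa$. Thus $y(c_1+sa)=\psi(x_1)$. The maps $T_j$ do not depend on $c$, so subtracting the two instances of (6) proves (ii). ∎

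If $d_j=1$, the matrix $T_j$ is empty. If $d_j=2$, it is empty or scalar. For an SOCP relaxation of size $N$, the span in Lemma 4 is therefore generated by at most $N$ squares.

*Proof of Theorem 1.* Apply Lemma 4 with $\psi(x)=(x,q(x))$. The gradient of $z_i-x^\top A_ix$ is a normal vector, and the corresponding form is $2\xi^\top A_i\xi$. Hence every exact SOCP relaxation has size at least $\mathsf R(A_1,\dots,A_p)$.

Conversely, a vector orthogonal to all $w_j$ is a common null vector of the $A_i$. Thus $P=\sum_jw_jw_j^\top\succ0$. Let $h=(x-\check x)^\top P(x-\check x)$, and write $c=(c_x,c_z)$. For small $c$, the coefficient
$$1+\sum_i(c_z)_i\gamma_{ij}$$
of each $g_j$ in the objective of (1) is positive. Minimizing over $g$ therefore makes all inequalities in (3) tight. What remains is the strictly convex quadratic $h+\langle c_x,x\rangle+\langle c_z,q(x)\rangle$. This proves exactness.

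Finally, add the linear equations, and let $x(c)$ be the local minimizer of the penalized QCQP. By LICQ, its multipliers $\tau(c)$ tend to zero with $c$. The point $x(c)$ is critical for
$$h+\Big\langle c+2\sum_i\tau_ib_i,\ x\Big\rangle+\langle\tau,q(x)\rangle.$$
By the preceding paragraph, its lift minimizes the Lagrangian over (3). The lift also satisfies the linear equations, so it is optimal. ∎

The next lemma is the main step toward Theorem 2. It assumes no nondegeneracy of the relaxation. The orthogonality argument in Step 2 is familiar from interior-point theory [18].

**Lemma 5.** *Let $\mathcal C$ be an exact SOCP relaxation of size $N$. Then $c\mapsto(y(c),t(c))$ has a scheme of length at most $14N$ at a dense set of small $c$.*

*Proof.* Fix any ball $\Omega$ of small objectives.

*Step 1: optimality equations.* Using Lemma 3, choose semialgebraic primal and dual solutions $\theta(c)$ and $S(c)$, where $\theta(c)$ is a preimage of $(y(c),t(c))$. Shrink $\Omega$ so that both maps are Nash and all primal and dual blocks have constant rank. Complementarity gives $Z_jS_j=0$ for each $j$.

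Let $\mathcal J_1$ index the blocks with $S_j\equiv0$. Let $\mathcal J_2$ index the remaining blocks with $Z_j\equiv0$, and let $\mathcal J_3$ index the rest. A block in $\mathcal J_3$ has order two, and both $Z_j$ and $S_j$ have rank one. The map $\zeta(c)=(\theta(c),S(c))$ solves
$$\begin{gathered}\mathcal Z^*S=e+H^\top c,\qquad S_j=0\ \ (j\in\mathcal J_1),\\ Z_j(\theta)=0\ \ (j\in\mathcal J_2),\qquad Z_j(\theta)S_j=0\ \ (j\in\mathcal J_3).\end{gathered}\tag{7}$$
The product of two symmetric $2\times2$ matrices involves seven distinct scalar products. Thus (7) uses at most $14N$ squares.

*Step 2: the kernel of the Jacobian.* Let $\mathcal K(c)$ be the kernel of the Jacobian of (7) with respect to $(\theta,S)$ at $\zeta(c)$. Take $(\Delta\theta,\Delta S)\in\mathcal K(c)$, and put $\Delta Z=\mathcal Z\Delta\theta$. Since $\mathcal Z^*\Delta S=0$,
$$\sum_j\langle\Delta Z_j,\Delta S_j\rangle=0.\tag{8}$$
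The terms indexed by $\mathcal J_1\cup\mathcal J_2$ vanish.

For $j\in\mathcal J_3$, use an orthonormal basis in which $Z_j=\operatorname{diag}(a,0)$ and $S_j=\operatorname{diag}(0,b)$, with $a,b>0$. The equation $\Delta Z_jS_j+Z_j\Delta S_j=0$ reads
$$(\Delta S_j)_{11}=0,\qquad(\Delta Z_j)_{22}=0,\qquad b(\Delta Z_j)_{12}+a(\Delta S_j)_{12}=0.$$
It follows that
$$\langle\Delta Z_j,\Delta S_j\rangle=-\frac{2b}{a}(\Delta Z_j)_{12}^2\le0.$$
By (8), all these off-diagonal entries vanish. Therefore
$$\Delta Z_j\in\mathbb RZ_j,\qquad\Delta S_j\in\mathbb RS_j\qquad(j\in\mathcal J_3).\tag{9}$$
In particular, $\zeta(c)+(\Delta\theta,\Delta S)$ is an exact solution of (7).

*Step 3: kernel directions preserve $(y,t)$.* Differentiate the first equation of (7) with respect to $c_i$ and pair it with $\Delta\theta$. This gives
$$(H\Delta\theta)_i=\sum_j\langle\partial_iS_j,\Delta Z_j\rangle.$$
The terms indexed by $\mathcal J_1\cup\mathcal J_2$ again vanish. For $j\in\mathcal J_3$, the nonnegative function $c'\mapsto\langle S_j(c'),Z_j(\theta(c))\rangle$ vanishes at $c$. Hence $\langle\partial_iS_j,Z_j\rangle=0$, and (9) yields $H\Delta\theta=0$. Moreover,
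$$\langle e,\Delta\theta\rangle=\langle e+H^\top c,\Delta\theta\rangle=\langle S,\Delta Z\rangle=0.$$

*Step 4: removing the kernel.* Choose $c_1\in\Omega$ near which $\dim\mathcal K(c)$ is constant, so that $\mathcal K(c)$ varies continuously. Let $\Pi$ be the orthogonal projection onto $\mathcal K(c_1)$. For $c$ near $c_1$, it maps $\mathcal K(c)$ isomorphically onto $\mathcal K(c_1)$. There is therefore a continuous $\kappa(c)\in\mathcal K(c)$, with $\kappa(c_1)=0$, such that $\tilde\zeta=\zeta+\kappa$ satisfies
$$\Pi\big(\tilde\zeta(c)-\zeta(c_1)\big)=0.\tag{10}$$
By Step 2, $\tilde\zeta$ solves (7). By Step 3, it gives the same $(y(c),t(c))$. Its blocks need not be positive semidefinite, but only the equations are used from here on. The combined system (7), (10) has injective Jacobian at $c_1$, and Lemma 1(a) completes the proof. ∎

To use the Euclidean penalty, we must control auxiliary variables that the penalty does not involve. The next lemma does so with localizing matrices [19] of order two.

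**Lemma 6.** *Let $f$ be a map in $k$ variables with a scheme of length $R$ at $0$. There are a cube $\Omega$ centered at $0$, a constant $K>0$, and an SOCP set $\mathcal G$ of size at most $4R+k$ such that $(x,f(x),\|x\|^2)\in\mathcal G$ for all $x\in\Omega$, and every $(x,z,t)\in\mathcal G$ satisfies*
$$x\in\Omega,\qquad\|z-f(x)\|\le K(t-\|x\|^2).$$

*Proof.* Put $\alpha=1+\|[E_1\ G_1]\|^2$ and $\varepsilon=1/(4\sqrt\alpha)$. Choose $\Omega$ so that $\|v(x)\|_\infty\le\varepsilon$ on it. The quadratic form
$$Q(x,g)=\alpha\|x\|^2+\alpha\|g\|^2-\|E_1x+G_1g\|^2$$
is positive definite.

Introduce variables $m_1,\dots,m_4\in\mathbb R^R$. Let $\Lambda_j$ be the linear functional on polynomials in $s$ of degree at most four with $\Lambda_j(1)=1$ and $\Lambda_j(s^i)=m_{i,j}$. Put
$$\pi_+=(\varepsilon+s)^2,\qquad\pi_-=(\varepsilon-s)^2,\qquad\pi_0=\varepsilon^2-s^2.$$
Define $\mathcal G$ by $x\in\Omega$ and
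$$m_1=E_1x+G_1m_2,\qquad z=f(0)+E_2x+G_2m_2,$$
$$\alpha t+\alpha\mathbf 1^\top m_4-\mathbf 1^\top m_2\ge Q(x,m_2),\tag{11}$$
$$\begin{bmatrix}\Lambda_j(\pi)&\Lambda_j(\pi s)\\ \Lambda_j(\pi s)&\Lambda_j(\pi s^2)\end{bmatrix}\succeq0\qquad(\pi\in\{\pi_+,\pi_-,\pi_0\},\ j\le R).\tag{12}$$
The size is at most $(k+R)+3R$. Taking $m_{i,j}=v_j(x)^i$ proves the required containment.

Now fix a feasible point, and put $a=v(x)$. Define
$$\delta_0=t-\|x\|^2,\qquad\delta_1=\sum_j\Lambda_j\big((s-a_j)^2\big),\qquad\delta_2=\sum_j\Lambda_j\big((s^2-a_j^2)^2\big).$$
By (12), $\Lambda_j(\pi\,(s-a_j)^2)\ge0$ for each of the three weights. We also have the identities
$$\pi_++\pi_-+2\pi_0=4\varepsilon^2,$$
$$4\varepsilon^2(s+a_j)^2=(\varepsilon+a_j)^2\pi_++(\varepsilon-a_j)^2\pi_--2(\varepsilon^2-a_j^2)\pi_0.$$
Multiply them by $(s-a_j)^2$ and apply $\Lambda_j$. Since $|a_j|\le\varepsilon$, every summand of $\delta_1$ is nonnegative, and $\delta_2\le4\varepsilon^2\delta_1$.

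Next, $m_1-a=G_1(m_2-a^{\circ2})$. Expanding the definitions and using (11), we obtain
$$\alpha\delta_0+\alpha\delta_2-\delta_1=\big[\alpha t+\alpha\mathbf 1^\top m_4-\mathbf 1^\top m_2-Q(x,m_2)\big]+Q(0,m_2-a^{\circ2})\ge0.$$
Hence $0\le\delta_1\le2\alpha\delta_0$.

Finally, $m_{2,j}-a_j^2=\Lambda_j((s-a_j)^2)+2a_j(m_{1,j}-a_j)$. Therefore
$$\|m_2-a^{\circ2}\|\le\delta_1+2\varepsilon\|G_1\|\,\|m_2-a^{\circ2}\|.$$
Since $2\varepsilon\|G_1\|\le\frac12$, this gives $\|m_2-a^{\circ2}\|\le4\alpha\delta_0$. The lemma follows with $K=1+4\alpha\|G_2\|$. ∎

*Proof of Theorem 2.* (a) Given the reformulation (2), consider the parabolic set
$$g\ge(E_1x+G_1g)^{\circ2},\qquad s\ge x^{\circ2},\qquad y=\check y+E_2x+G_2g,\qquad t=\mathbf 1^\top g+\mathbf 1^\top s.$$
It has size $R+k$. With the inequalities replaced by equations, it satisfies LICQ at the origin and locally parametrizes $\mathcal M$. There, $t$ equals the penalty $h=\|x\|^2+\|v(x)\|^2$.

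The lift of $y(c)$ is a local minimizer of this equality-constrained problem. Its multipliers depend continuously on $c$, and those of the nonlinear constraints all equal $1$ at $c=0$. They are therefore positive for small $c$. The lift thus satisfies the Karush–Kuhn–Tucker conditions of the convex relaxation and is optimal.

For the Euclidean penalty, choose orthonormal coordinates $y=(x,z)$, centered at $\check y$, in which $\mathcal M$ is locally the graph of a map $f$ with $f(0)=0$. By Lemma 1(b), $f$ has a scheme of length $R$. Take $\mathcal G$ from Lemma 6, and use a penalty variable $t'\ge t+\|z\|^2$. The total size is at most $4R+n$.

For any feasible point, put $\hat y=(x,f(x))$. Lemma 6 gives
$$t'+\langle c,y\rangle\ge\|\hat y\|^2+\langle c,\hat y\rangle+(t-\|x\|^2)\big[1-K(2\|f(x)\|+\|c\|)\big].$$
After shrinking $\Omega$, the last term is nonnegative for all small $c$. Any minimizer of $\|\hat y\|^2+\langle c,\hat y\rangle$ over $x\in\Omega$ has $\|\hat y\|\le\|c\|$, and so equals $y(c)$ for small $c$. This proves exactness.

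(b) By Lemma 4(i), a positive definite form in $k$ variables is a combination of $N$ squares. Hence $N\ge k$. At each point $c_1$ provided by Lemma 5, restrict the submersion $y(c)$ to a suitable $k$-dimensional affine subspace. This gives a regular reformulation at $y(c_1)$ of length at most $14N$. These points are dense near $\check y$. Part (a) then gives a parabolic relaxation of size at most $14N+k\le15N$. ∎

*Proof of Theorem 3.* The upper bound follows from Lemma 2 and Theorem 2(a). Given an exact SOCP relaxation of size $N$, Lemmas 5 and 1(b) provide a scheme for $f$ of length at most $14N$ at some point. Since $f$ equals its Taylor polynomial of degree $D$, Lemma 2 gives $L(f)\le\frac72ND^2$. ∎

*Proof of Theorem 4.* Apply Lemma 6 with $R=2L(f)$. The set
$$\{(x,t')\mid\exists z,t:\ (x,z,t)\in\mathcal G,\ t'\ge t+z/K\}$$
is the epigraph of $\|x\|^2+f(x)/K$ over $\Omega$. Substitute $x=\lambda\tilde x$ with $\lambda^{D-2}=K$, and divide $t'$ by $\lambda^2$. This represents a set of the form (4) with size at most $8L(f)+n$.

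Conversely, a representation of (4) of size $N$ is convex. It is therefore an exact relaxation of $\mathcal M=\mathbb R^n$ at $0$, with penalty $h=\|x\|^2+f(x)$. By Lemmas 5 and 1(b), $h$ has a scheme of length at most $14N$ at some point. Since $D\geq3$, its Taylor component of degree $D$ at that point is $f$. Lemma 2 gives $L(f)\le\frac72ND^2$. ∎

For semidefinite blocks, we approximate the solution along a barrier path. Bürgisser [20] similarly used a perturbation to bound the border complexity of multiple factors. The following standard fact allows us to pass to the limit in Taylor coefficients.

**Lemma 7.** *Let $g_\beta(c)$ be semialgebraic in $(c,\beta)$ and smooth in $c$. Suppose that, as $\beta\downarrow0$, it converges pointwise on an open semialgebraic set to a Nash map $g$. For each $D$, all derivatives of order at most $D$ converge pointwise on an open dense subset.*

*Proof.* By induction, and by subtracting $g$, it suffices to treat one first derivative of a scalar family with $g=0$. The limit of $\partial_ig_\beta(c)$ exists in $[-\infty,\infty]$, and the set on which it is nonzero is semialgebraic. This set is covered by the relatively closed sets
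$$\{c\mid\pm\partial_ig_\beta(c)\ge1/m\ \text{ for all }0<\beta<1/m\},\qquad m=1,2,\dots$$
If it had an interior point, Baire's theorem would give a box inside one of these sets. Integrating along a segment of that box would contradict $g_\beta\to0$. Hence the set is nowhere dense. ∎

*Proof of Theorem 5.* (a) The entries of $T_jT_j^\top$ are linear combinations of $\mathsf M(d_j)$ products of linear forms, and hence of $2\mathsf M(d_j)$ squares. Lemma 4 and Theorem 1 give the claim.

(b) Use the form of Lemma 3. Since (5) is solvable for all small $c$, directions in $\ker\mathcal Z$ change neither $y$ nor $t$. We may thus assume that $\mathcal Z$ is injective. For $\beta>0$, minimize
$$t+\langle c,y\rangle+\beta\big(\operatorname{tr}Z(\theta)-\log\det Z(\theta)\big).$$
This function has positive definite Hessian and, by (5), compact sublevel sets. Its unique minimizer depends smoothly on $c$ and is characterized by
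$$\mathcal Z^*(S-\beta I)=e+H^\top c,\qquad Z_jS_j=\beta I,\qquad Z_j\succ0.\tag{13}$$

A kernel vector of the linearized equations satisfies $\Delta S=-\beta Z^{-1}\Delta Z\,Z^{-1}$ and $\langle\Delta Z,\Delta S\rangle=0$, so it vanishes. By Lemma 1(a), the solution $(y_\beta(c),t_\beta(c))$ has a scheme of length $R=2\sum_jd_j^3$ at every small $c$. By (13), it is semialgebraic in $(c,\beta)$.

The barrier term is nonnegative, and strictly feasible points are dense in the feasible set. Hence $t_\beta+\langle c,y_\beta\rangle\to\operatorname{val}(c)$. By exactness, $\operatorname{val}$ is smooth near $0$, with gradient $y(c)$. For any vector $b$ and small $s>0$,
$$\operatorname{val}(c+sb)\le t_\beta+\langle c,y_\beta\rangle+s\langle b,y_\beta\rangle.$$
Letting $\beta\downarrow0$ and then $s\downarrow0$ gives $\liminf\langle b,y_\beta\rangle\ge\langle b,y(c)\rangle$. Since $b$ is arbitrary, $(y_\beta,t_\beta)\to(y(c),t(c))$. By Lemma 7, the derivatives up to order $D$ also converge at some small $c_1$.

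Write $y_\beta=(x_\beta,z_\beta)$. Restrict $c$ to an affine subspace through $c_1$ on which $x(c)$ is a local diffeomorphism. For small $\beta$, so is $x_\beta$. By Lemmas 1(b) and 2, the degree-$D$ Taylor polynomial of $z_\beta\circ x_\beta^{-1}$ at $x_\beta(c_1)$ has multiplicative complexity at most $RD^2/4$. Inversion and composition act continuously on Taylor coefficients, so these polynomials converge to $f$. For the set (4), use $t_\beta$ in place of $z_\beta$. ∎

## 3 Case Studies

We apply the theorems to dense quadratic constraints, to matrix products, and to the permanent.

### 3.1 Dense QCQP

For a vector variable in $\mathbb R^n$, the relaxation of [1] has $n^2$ distinct parabolic constraints. The matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$, formed from standard basis vectors with $i<j$, span $\mathbb S_n$. By Theorem 1, $n(n+1)/2$ constraints therefore suffice.

In the other direction, the $p$-tuples of square rank at most $R$ form the image of a polynomial map in $R(n+p)$ variables. A generic tuple thus requires
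$$R\ge\frac{p\,n(n+1)}{2(n+p)}.$$
For $p\ge n$ generic forms, the relaxation of [1] is within a factor of four of the smallest exact SOCP relaxation of their graph.

### 3.2 Bilinear Dynamics and Orthogonality Constraints

The system identification problem in [2] contains the products $Ax[1],\dots,Ax[T]$ of an unknown $n\times n$ matrix with unknown states. Its relaxation there uses $2nT$ constraints with $n$ squares each, in addition to lower-order terms. The next corollary shows that this is not optimal.

**Corollary 1.** *Let $\mathcal M_n=\{(A,X,Z)\in(\mathbb R^{n\times n})^3\mid Z=AX\}$. Then*
$$\mathsf M(n)\le\sigma(\mathcal M_n)\le2\mathsf M(n).$$
*Moreover, $\sigma(\mathcal M_n)$, $\sigma(\{Y\in\mathbb R^{n\times n}\mid Y^\top Y=I\})$, and $\chi(\operatorname{tr}(XYZ))$ are each $n^{\omega+o(1)}$.*

*Proof.* Each product is a difference of two squares, so the square rank of matrix multiplication is at most $2\mathsf M(n)$. Conversely, suppose the entries of $AX$ are combinations of $R$ squares $(\alpha_j(A)+\beta_j(X))^2$. Taking bilinear parts expresses them through the $R$ products $\alpha_j(A)\beta_j(X)$, so $R\geq\mathsf M(n)$. The forms have no common null vector, and Theorem 1 applies.

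The equations $Y^\top Y=I$ define a manifold regularly and use at most $2\mathsf M(n)$ squares. Lemma 1(a) and Theorem 2(a) give the upper bound $2\mathsf M(n)+n^2$. At any orthogonal $Y$, the tangent vectors are $YW$ with $W$ skew-symmetric. Differentiating the equations twice shows that the forms in Lemma 4(ii) include the entries of $W^2$. Restrict to
$$W=\begin{bmatrix}0&A&0\\-A^\top&0&X\\0&-X^\top&0\end{bmatrix},$$
padded with zeros if necessary. The $(1,3)$ block of $W^2$ is $AX$, which gives the lower bound $\mathsf M(\lfloor n/3\rfloor)$.

Finally, the facts in Section 2.1 give $\mathsf M(n)/6\le L(\operatorname{tr}(XYZ))\le\mathsf M(n)+n^2$. Theorem 4 with $D=3$ completes the proof. ∎

For $T\ge n$, grouping the states into square matrices gives an exact parabolic relaxation of the bilinear relation of size $Tn^{\omega-1+o(1)}$, in place of $2n^2T$. Any improvement of the exponent at $T=n$ would give a faster matrix multiplication algorithm. This lower bound concerns the bilinear relation itself, before particular observations are imposed.

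### 3.3 The Permanent

The next corollary restates Valiant's conjecture as a statement about convex formulations.

**Corollary 2.** *The following are equivalent.*

1. *$\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$.*
2. *The graph of $\operatorname{per}_n$ has an exact SOCP relaxation of polynomial size at some point.*
3. *For $n\ge3$, the epigraph of $\|X\|_{\mathrm F}^2+\operatorname{per}_nX$ over some cube centered at the origin, which may depend on $n$, has an SOCP representation of polynomial size.*

*If statement 2 or 3 holds with an SDP of polynomial total order in place of an SOCP, then the permanent has polynomial border complexity.*

*Proof.* The permanent has degree $n$ and $n^2$ variables. By Theorems 3 and 4, each of statements 2 and 3 is equivalent to a polynomial bound on $L(\operatorname{per}_n)$. The last claim follows from Theorem 5(b), since subtracting $\|X\|_{\mathrm F}^2$ costs $n^2$ multiplications. ∎

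## 4 Conclusions

The size of a locally exact penalized SOCP relaxation is governed by the arithmetic complexity of the constraints. It equals the square rank for quadratic maps without a common null vector, and it is polynomially related to circuit size for polynomial maps of polynomially bounded degree. Parabolic relaxations attain the optimum in the quadratic case and, at a dense set of points, come within a constant factor in general.

These results concern exact solutions near a point, with arbitrary real coefficients. They do not bound the penalty weight or the solver time, and they do not apply to approximate formulations. For semidefinite relaxations of polynomials of degree above two, we have proved only a bound on border complexity. Whether Lemma 5 extends to larger blocks with polynomial overhead remains open.

## References

1. R. Madani, M. Ashraphijuo, M. Kheirandishfard, A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming, Part I. arXiv:2208.03622 (2022).
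2. R. Madani, M. Ashraphijuo, M. Kheirandishfard, A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming, Part II. arXiv:2208.03625 (2022).
3. R. Madani, M. Kheirandishfard, J. Lavaei, A. Atamtürk. Penalized semidefinite programming for quadratically-constrained quadratic optimization. *J. Global Optim.* 78 (2020).
4. A. A. Ahmadi, A. Majumdar. DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019).
5. A. L. Wang, R. Jiang. New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs. arXiv:2101.12141 (2021).
6. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991).
7. J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).
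8. C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2 (2018).
9. C. Scheiderer. Second-order cone representation for convex subsets of the plane. arXiv:2004.04196 (2020).
10. H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys.* 386 (2021).
11. H. Fawzi, M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.* 2 (2018).
12. S. P. Tarasov, M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156 (2008).
13. P. Hrubeš. On $\epsilon$-sensitive monotone computations. *Comput. Complexity* 29 (2020).
14. C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024).
15. Virtual extended formulations from efficient optimization. arXiv:2612.21167 (2026).
16. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer (1997).
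17. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer (1998).
18. F. Alizadeh, J.-P. A. Haeberly, M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.* 8 (1998).
19. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).
20. P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4 (2004).
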